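# A Birthday Law for Per-rater Empirical Bayes on Fine Rating Scales

Claude

*Autonomous unpublished manuscript*

## Abstract

Per-rater empirical-Bayes calibration pools many annotators in order to imitate an oracle that knows the annotator population. Under Gaussian random effects, the gap to that oracle vanishes as raters are added. We determine the worst-case gap that remains on a discrete scale without a parametric model. Each rater gives $n$ i.i.d. ratings on the grid $\{0,1/L,\dots,1\}$ and uses at most $K$ of its points, which may differ between raters. The target is the rater's mean score, under squared loss. If $n\to\infty$, $K\gg n^{3/2}$ and $L\ge n^2K^2$, the minimax regret with infinitely many raters is
$$(1+o(1))\,\frac{e^{-n^2/(2K)}}{4n}.$$
This is the worst-case risk of the unshrunk mean times the birthday probability of seeing no repeated score. On the same grids, the exponent remains sharp for $n\ll K\ll n^2$. The upper bound comes from a closed-form rule built from tied ratings, whose oracle inequality holds for all $n$, $K$ and $L$. The lower bound comes from two explicit populations whose data have exactly the same law.

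## 1 Introduction and Related Work

Annotators in Reinforcement Learning from Human Feedback (RLHF) use rating scales in different ways, and each of them supplies few ratings. PEBS (Raj, 2026) responds by fitting an offset and a slope for each rater and shrinking both toward the population mean. Its Theorem 1 concerns $J$ raters with Gaussian random effects, known sampling variances and a known population mean. It bounds the risk of a sample-split estimator by $(1+c/J)$ times the oracle risk, plus a term exponentially small in $J$. In that model the oracle is the posterior mean, so enough raters buy full Bayes optimality.

Real ratings are discrete. Raj reports that the Gaussian model fails on an ordinal corpus and suggests other parametric families. We ask how much of the oracle inequality *any* method can keep on a discrete scale when no family is assumed.

The obstacle was noted by Robbins (1956). Other raters reveal the joint law of $n$ ratings, but the posterior mean depends on the joint law of $n+1$. Some regret therefore survives as $J\to\infty$. We call its minimax value the *floor*. Table 1 previews its size.

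**Table 1. The floor changes from negligible to maximal when each rater uses about $n^2$ scores.** All rows assume $n\to\infty$ and $L\ge n^2K^2$.

| Scores per rater | Floor | Source |
|---|---|---|
| $2\le K=O(n)$ | $e^{-\Theta(n)}$ | Theorem 1, with the binary lower bound of Li & Yang (2026) |
| $n\ll K\ll n^2$ | $\frac1{4n}\,e^{-(1+o(1))n^2/(2K)}$ | Corollary 3 |
| $K\gg n^{3/2}$ | $\frac{1+o(1)}{4n}\,e^{-n^2/(2K)}$ | Corollary 3 |

**Binary ratings.** Skibinsky (1968) bounded the loss from non-identification by $2^{-n}$ for coins. The closest work to ours is Li & Yang (2026). They place the binary floor between $\beta^{-n}/(72\sqrt n)$ and $\beta^{-n}$, where $\beta\approx3.583$, and extend the bound $2^{-n}$ to monotone recalibration maps. Hernández (2026) studies the same obstruction under log loss. Chen & Lei (2025) give an approximate Stein identity for binomials with an explicit remainder. These results concern two-point scales, where the floor is exponentially small.

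**General ratings.** Johns (1957) and Ignatiadis et al. (2023) allow an unknown likelihood. They hold out one replicate and asymptotically match or improve on the oracle that sees $n-1$ ratings. Ignatiadis et al. note that the remaining gap is typically $O(n^{-2})$ in regular models. The scale $n\asymp\sqrt K$ also appears in sample amplification (Axelrod et al., 2020), as the point at which $n$ draws on $K$ symbols can be made to pass for $n+1$. The verifier there knows the distribution, so the lower bounds do not produce populations with equal data laws.

**Contributions.** First, we give a closed-form rule for raters who use at most $K$ scores. Given the data law, its regret is at most an explicit factor $\Gamma(n,K)$ times the risk of the unshrunk mean (Theorem 1). Replacing an unidentified moment by a polynomial of lower degree is a standard device in one variable (see, for example, Bogdanov et al., 2019). Our step is to do this by harmonic projection of the square-root probabilities, which gives an exact error formula in every dimension.

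Second, for large $n$, $K\ge4n$ and $L\ge n^2K^2$, we construct two indistinguishable populations that match this bound in the sense of Table 1 (Theorem 2). The construction combines three known ingredients: polynomial secret sharing (Shamir, 1979), the subset-sum identity used for Reed–Solomon codes (Guruswami & Vardy, 2005; Cheng & Murray, 2007), and the critical Curie–Weiss model (Ellis & Newman, 1978).

## 2 Method

### 2.1 Per-rater model

Let $A=\{0,1/L,\dots,1\}$. A rater is a distribution $P$ on $A$, with mean $\theta_P$ and variance $\sigma_P^2\le1/4$. When rewards are centered, $\theta_P$ is the offset in the PEBS calibrator.

A population $G$ is a distribution over raters. For $K\ge2$, let $\mathcal G(K,L)$ be the set of populations in which every rater has at most $K$ support points. Taking $K=L+1$ imposes no restriction.

We draw $J$ independent raters from $G$, and each gives $n$ i.i.d. ratings. Write $X=(X_1,\dots,X_n)$ and $\theta$ for the ratings and mean of rater $J$. The oracle is $m_G(X)=\mathbb E[\theta\mid X]$, and its mean squared error is $R_{\rm oracle}(G)$. The unshrunk mean has risk
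$$R_{\rm mean}(G)=\mathbb E[\sigma_P^2]/n\le 1/(4n).$$

An estimator $\hat\theta$ may use all the ratings and may be randomized. Since raters are independent, its regret is
$$\mathrm{Reg}(\hat\theta,G):=\mathbb E(\hat\theta-\theta)^2-R_{\rm oracle}(G)=\mathbb E\bigl(\hat\theta-m_G(X)\bigr)^2. \tag{1}$$
The floor is
$$\rho(n,K,L)=\lim_{J\to\infty}\ \inf_{\hat\theta}\ \sup_{G\in\mathcal G(K,L)}\mathrm{Reg}(\hat\theta,G).$$
The limit exists because extra raters can be ignored.

### 2.2 The tie rule

For a string $y$ of scores, put $P(y)=\prod_lP(y_l)$ and
$$Q(y)=\int P(y)\,dG,\qquad Q^+(y)=\sum_{a\in A}a\,Q(y,a)=\int\theta_P\,P(y)\,dG.$$
The law of $X$ determines $Q$ on strings of length at most $n$, and $Q^+$ on strings of length at most $n-1$. The oracle $m_G(x)=Q^+(x)/Q(x)$ needs $Q^+$ at length $n$.

Fix $x\in A^n$, with average $\bar x$, and an index $i$. Let $\mathcal T_i(x)$ be the collection of sets $M$ of disjoint pairs $\{k,l\}\subset\{1,\dots,n\}\setminus\{i\}$ such that $x_k=x_l$ for every pair. The empty set is included. Let $x/M$ be the string obtained by deleting one member of each pair. Define
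$$c_j=\frac{(-1)^j}{\prod_{r=1}^j(K+2n-2-2r)},\qquad 0\le j\le\frac{n-1}2.$$
For $Q(x)>0$, the *tie rule* is
$$\delta(x)=\bar x-\frac1{nQ(x)}\sum_{i=1}^n\ \sum_{\emptyset\ne M\in\mathcal T_i(x)}c_{|M|}\bigl[Q^+(x/M)-x_i\,Q(x/M)\bigr]. \tag{2}$$
Every string $x/M$ in (2) has length at most $n-1$. Hence $\delta$ depends on $G$ only through the law of $X$.

**Algorithm 1: empirical tie rule**

1. Compute the empirical law of the rating strings of raters $1,\dots,J-1$.
2. Evaluate (2) at $X$, using this law and its marginals in place of $Q$.
3. Clip the result to $[0,1]$. If the string $X$ was never observed, return its average instead.

## 3 Results

### 3.1 Oracle inequality for the tie rule

Define
$$\Gamma(n,K)=\prod_{i=0}^{n-2}\frac{K+i}{K+2i}\ \le\ \exp\Bigl(-\frac{(n-1)(n-2)}{2(K+2n)}\Bigr). \tag{3}$$
The inequality holds because the $i$th factor is at most $\exp(-i/(K+2n))$.

**Theorem 1 (oracle inequality).** *Let $n,L\ge1$, $K\ge2$ and $G\in\mathcal G(K,L)$. Then*
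$$\mathbb E\bigl(\delta(X)-m_G(X)\bigr)^2\le\Gamma(n,K)\,R_{\rm mean}(G).$$
*For $J\ge2$, the output $\hat\theta$ of Algorithm 1 satisfies*
$$\mathbb E(\hat\theta-\theta)^2\le R_{\rm oracle}(G)+\Gamma(n,K)\,R_{\rm mean}(G)+\frac{C_{n,K,L}}{\sqrt J},$$
*where $C_{n,K,L}$ does not depend on $G$ or $J$. In particular, $\rho(n,K,L)\le\Gamma(n,K)/(4n)$.*

The proof is in Appendix A.

*Operational consequence:* on a $0$–$100$ integer scale, such as that of PRISM (Kirk et al., 2024), one can always take $K=101$. Then $\Gamma$ is about $0.91$ at $n=6$, about $0.04$ at $n=30$, and below $10^{-3}$ at $n=50$.

### 3.2 Two indistinguishable populations

Write
$$\varepsilon(n,K)=n^{-1/4}+\frac{n^{3/2}}K+\frac{n^3}{K^2}.$$

**Theorem 2 (lower bound).** *There are absolute constants $C$ and $n_0$ with the following property. If $n\ge n_0$, $K\ge4n$ and $L\ge n^2K^2$, there exist $G_0,G_1\in\mathcal G(K,L)$ such that:*

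*(a) A rater's $n$ ratings have the same law under $G_0$ and $G_1$.*

*(b) For every $J$ and every estimator $\hat\theta$,*
$$\max_{\omega\in\{0,1\}}\mathrm{Reg}(\hat\theta,G_\omega)\ \ge\ \frac1{4n}\exp\Bigl(-\frac{n^2}{2K}-C\varepsilon(n,K)\Bigr).$$

*(c) Both populations satisfy $R_{\rm oracle}(G_\omega)\le C\,(n^{-3/2}+n/K)$.*

The proof is in Appendix B. The fine digits of the scores carry shares of one number, which is revealed only when all $n$ scores are distinct. In $G_0$ this number says how far to move the natural estimate up. In $G_1$ it says how far to move it down. The two oracles therefore make opposite corrections to the same data.

### 3.3 The birthday law

**Corollary 3.** *If $n\ge n_0$, $K\ge4n$ and $L\ge n^2K^2$, then*
$$\rho(n,K,L)=\frac1{4n}\exp\Bigl(-\frac{n^2}{2K}+O\bigl(\varepsilon(n,K)\bigr)\Bigr),$$
*with an absolute implied constant.*

*Proof.* Theorem 2(b) gives the lower bound. For $K\ge4n$, the exponent in (3) equals $-n^2/(2K)+O(n/K+n^3/K^2)$, so Theorem 1 gives the upper bound. ∎

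As $n\to\infty$, we have $\varepsilon\to0$ when $K\gg n^{3/2}$, and $\varepsilon=o(n^2/K)$ when $n\ll K\ll n^2$. This gives the last two rows of Table 1. Together with Theorem 1, it also shows that on grids with $L\ge n^2K^2$ the floor is $o(1/n)$ if and only if $K=o(n^2)$.

## 4 Discussion

**How far the PEBS inequality extends.** When $K=o(n^2)$, an additive oracle inequality survives without a parametric model. Its limiting error is a vanishing fraction of the risk of the unshrunk mean.

When $K\gg n^2$ and $L\ge n^2K^2$, the oracles in Theorem 2 have risk $o(1/n)$. Every estimator has risk at least $(1-o(1))/(4n)$ in one of the two populations. Against the posterior mean, the factor $1+c/J$ therefore cannot be replaced by any constant independent of $n$, even with infinitely many raters.

**Slopes.** The same obstruction applies to the per-rater slope. Give each rating an independent, uniformly random reward $r_i=\pm1$, and report the score $s_i=(1+r_iX_i)/2$. Then
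$$\mathbb E[s_i\mid r_i,P]=\tfrac12+\tfrac12\theta_P\,r_i,$$
so the conditional mean is exactly affine, with slope $\theta_P/2$. The pairs $(r_i,s_i)$ and $(r_i,X_i)$ determine each other. Theorem 2 thus holds for this slope, with all risks divided by four.

**Unrestricted scales.** Suppose raters may use the whole grid. Theorem 1 makes the floor $o(1/n)$ when $L=o(n^2)$. Theorems 1 and 2, the latter with $K=\lfloor\sqrt L/n\rfloor$, make it $(1+o(1))/(4n)$ when $L\gg n^6$. Ratings with $O(\log n)$ digits are therefore enough to lose the exponential decay known for binary labels.

## 5 Limitations

**Range of sharpness.** The lower bound needs a grid much finer than the set of scores used by any one rater. For unrestricted scales, we locate the transition only between $L\asymp n^2$ and $L\asymp n^6$. For $K=O(n)$ we do not determine the constant in the exponent. For binary ratings, our bound $2^{-n-1}$ is asymptotically weaker than that of Li & Yang (2026).

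**Sampling design.** All raters give the same number of i.i.d. ratings. If the other raters gave $n+1$ ratings, the oracle at $n$ would be identified and the floor would vanish.

**Practical scope.** The constant $C_{n,K,L}$ can be very large, so Algorithm 1 establishes attainability and is not intended for corpora of present size. The populations in Theorem 2 are worst cases, not models of human annotators. Our benchmark is the full posterior mean, so the results do not conflict with guarantees inside a parametric model or against the best linear rule.

## Appendix A. Proof of Theorem 1 (oracle inequality)

The proof has five steps: (i) reduction to a single rater, (ii) passage to square-root probabilities, (iii) harmonicity, (iv) an exact norm computation, and (v) the plug-in bound.

**Step 1: Reduction to a single rater.** Define
$$\Psi_P(x)=\frac1n\sum_{i=1}^n(\theta_P-x_i)\sum_{M\in\mathcal T_i(x)}c_{|M|}\,P(x/M).$$
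The terms with $M=\emptyset$ sum to $(\theta_P-\bar x)P(x)$. Integrating and comparing with (2) gives, for $Q(x)>0$,
$$\int\Psi_P(x)\,dG=Q(x)\bigl(m_G(x)-\delta(x)\bigr).$$
Every score that occurs in $x$ also occurs in $x/M$. Hence $\Psi_P(x)=0$ whenever $P(x)=0$. By Cauchy–Schwarz,
$$\mathbb E(\delta-m_G)^2=\sum_{x:\,Q(x)>0}\frac{\bigl(\int\Psi_P(x)\,dG\bigr)^2}{\int P(x)\,dG}\le\int\sum_{x:\,P(x)>0}\frac{\Psi_P(x)^2}{P(x)}\,dG.$$
The first claim of the theorem therefore follows from the identity
$$\sum_{x:\,P(x)>0}\frac{\Psi_P(x)^2}{P(x)}=\Gamma(n,K)\,\frac{\sigma_P^2}n, \tag{4}$$
which we prove for every $P$ with at most $K$ support points. It is immediate for $n=1$, so let $n\ge2$.

**Step 2: Square-root probabilities.** Enlarge the support of $P$ to a set $B$ of exactly $K$ real numbers, giving the new points probability zero. Define $u,w\in\mathbb R^B$ by
$$u(a)=\sqrt{P(a)},\qquad w(a)=(\theta_P-a)\,u(a).$$
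Then $|u|=1$, $u\cdot w=0$ and $|w|^2=\sigma_P^2$. Define a symmetric tensor on $B^n$ by
$$H(x)=\frac1n\sum_{i=1}^n w(x_i)\sum_{M\in\mathcal T_i(x)}c_{|M|}\prod_{\substack{l\ne i\\ l\text{ unpaired in }M}}u(x_l). \tag{5}$$
Comparing term by term shows that $\Psi_P(x)=\sqrt{P(x)}\,H(x)$.

The left side of (4) is thus the sum of $H(x)^2$ over the strings with $P(x)>0$. If $P$ has exactly $K$ support points, this sum is $\|H\|^2$. If it has fewer, the sum is at most $\|H\|^2$. In that case (4) must be weakened to "$\le$", which is all that Step 1 and the theorem require. It remains to show that $\|H\|^2=\Gamma(n,K)\sigma_P^2/n$.

**Step 3: Harmonicity.** The number of sets of $j$ disjoint pairs among $n-1$ indices is
$$N_j=\frac{(n-1)!}{2^j\,j!\,(n-1-2j)!}.$$
So the polynomial associated with $H$ is
$$h(z)=\sum_{x\in B^n}H(x)\prod_lz(x_l)=\sum_jc_jN_j\,|z|^{2j}\,(w\cdot z)(u\cdot z)^{n-1-2j}.$$
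Put $f_d=(w\cdot z)(u\cdot z)^d$. Since $|u|=1$ and $u\cdot w=0$, its Laplacian is $\Delta f_d=d(d-1)f_{d-2}$. For $d=n-1-2j$, the product rule and Euler's identity in $\mathbb R^K$ give
$$\Delta\bigl(|z|^{2j}f_d\bigr)=2j(K+2n-2-2j)\,|z|^{2j-2}f_d+d(d-1)\,|z|^{2j}f_{d-2}.$$
For $j\ge1$, the coefficient of $|z|^{2j-2}f_{n-1-2j}$ in $\Delta h$ is therefore
$$2j(K+2n-2-2j)\,c_jN_j+(n+1-2j)(n-2j)\,c_{j-1}N_{j-1}.$$
This vanishes, because
$$2jN_j=(n+1-2j)(n-2j)N_{j-1}\quad\text{and}\quad(K+2n-2-2j)\,c_j=-c_{j-1}.$$
The largest $j$ has $d\in\{0,1\}$ and leaves no further term. Thus $\Delta h=0$. As $H$ is symmetric, this means
$$\sum_{a\in B}H(a,a,x_3,\dots,x_n)=0\qquad\text{for all }x_3,\dots,x_n, \tag{6}$$
and the same holds for any other pair of positions.

**Step 4: The norm.** Expand one factor of $\langle H,H\rangle$ using (5). A term with $M\ne\emptyset$ sums the other factor over a tied pair of positions, so it vanishes by (6). By symmetry,
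$$\|H\|^2=\bigl\langle H,\,w\otimes u^{\otimes(n-1)}\bigr\rangle=\frac1n\,\frac{d}{dt}h(u+tw)\Big|_{t=0}=\frac{|w|^2}n\sum_jc_jN_j.$$

Let $(\nu)_k$ denote the rising factorial. For $\nu>0$, the Gegenbauer polynomials satisfy (Szegő, 1975, §4.7)
$$C_k^{(\nu)}(t)=\sum_{j\le k/2}\frac{(-1)^j(\nu)_{k-j}}{j!\,(k-2j)!}\,(2t)^{k-2j},\qquad C_k^{(\nu)}(1)=\frac{(2\nu)_k}{k!}.$$
Take $k=n-1$, $\nu=K/2$ and $t=1$, and divide by $2^k(\nu)_k/k!$. Since
$$\frac{(\nu)_k}{(\nu)_{k-j}}=2^{-j}\prod_{r=1}^j(K+2n-2-2r),$$
the $j$th term becomes $c_jN_j$. Hence
$$\sum_jc_jN_j=\frac{(K)_{n-1}}{2^{n-1}(K/2)_{n-1}}=\Gamma(n,K).$$
This proves the first claim.

**Step 5: The plug-in bound.** Write $\delta(x)=U(x)/Q(x)$. By (2), $U(x)$ is a fixed linear function of the law of $X$. Let $\hat U,\hat Q$ be the empirical versions. Let $\delta^{\rm c}$ be $\delta$ clipped to $[0,1]$, and let $\hat\delta$ be the rule of Algorithm 1.

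Then $Q\delta^{\rm c}$ is the median of $(0,U,Q)$, and $\hat Q\hat\delta$ is the median of $(0,\hat U,\hat Q)$, including when $\hat Q=0$. The median is $1$-Lipschitz in each argument, so
$$Q\,|\hat\delta-\delta^{\rm c}|\le|\hat U-U|+2|\hat Q-Q|.$$
Since $\hat\delta$, $\delta^{\rm c}$ and $m_G$ lie in $[0,1]$,
$$(\hat\delta-m_G)^2\le(\delta-m_G)^2+2|\hat\delta-\delta^{\rm c}|.$$
Multiply by $Q(x)$, sum over $x\in A^n$, and take the expectation over the other raters. Each of the finitely many empirical frequencies has mean absolute error at most $1/(2\sqrt{J-1})$. This gives the term $C_{n,K,L}/\sqrt J$, and (1) completes the proof. ∎

## Appendix B. Proof of Theorem 2 (lower bound)

The proof has six steps: (i) a binary model with a reflection symmetry, (ii) the two populations, (iii) equality of their data laws, (iv) their oracles, (v) the distance between the oracles, and (vi) the probability of no ties. Throughout, $n$ is large and all implied constants are absolute.

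**Step 1: A binary model with a reflection symmetry.** Give $(S,Y_1,\dots,Y_n)\in\mathbb Z\times\{\pm1\}^n$ probability proportional to
$$\exp\Bigl(\frac{2S(T-S)}n\Bigr),\qquad T=\sum_iY_i.$$
Given $S=s$, the $Y_i$ are i.i.d. with
$$\mathbb P(Y_i=1\mid S=s)=g(s):=\tfrac12\bigl(1+\tanh(2s/n)\bigr).$$

Put $W=S-T/2$. The weight factors as $e^{T^2/(2n)}\,e^{-2W^2/n}$. Because $T\equiv n\pmod 2$, the range of $W$ is $\mathbb Z+n/2$ for every $Y$. So $W$ is symmetric and independent of $Y$.

Comparing sums with Gaussian integrals gives
$$\mathbb EW^2=\frac n4\bigl(1+O(n^{-1/2})\bigr),\qquad\mathbb EW^6=O(n^3),\qquad\mathbb E\,e^{W^2/n}=O(1). \tag{7}$$

The marginal weight of $S=s$ is $e^{-n\phi(2s/n)}$, where
$$\phi(v)=v^2/2-\log\cosh v\asymp\min(v^2,v^4).$$
The terms with $|s|\le n^{3/4}$ show that these weights sum to at least a constant times $n^{3/4}$. For some $c>0$,
$$\sum_ss^4e^{-n\phi(2s/n)}\le\sum_ss^4\bigl(e^{-cs^4/n^3}+e^{-cs^2/n}\bigr)=O(n^{15/4}).$$
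So $\mathbb ES^4=O(n^3)$. As $T=2(S-W)$, it follows that
$$\mathbb ET^4=O(n^3),\qquad\mathbb ET^2=O(n^{3/2}). \tag{8}$$

**Step 2: The populations.** Let $q=\lfloor K/2\rfloor$, so that $q\ge2n$. Choose an odd prime $p\in[n^{5/8},2n^{5/8}]$. Let $d$ be the least integer with $p^d\ge q$, and let $F$ be the field with $p^{d+1}$ elements. Then $|F|\le p^2q$.

Fix a nonzero $\mathbb F_p$-linear map $\lambda:F\to\mathbb F_p$. Its fibers have $p^d$ elements, so for $y=\pm1$ we can choose $E_y\subset\lambda^{-1}(y)$ with $|E_y|=q$. We have
$$|E_y\times F|\le p^2q^2\le n^{5/4}K^2\le n^{-3/4}L.$$
Hence there is an injection $\iota:(E_{-1}\cup E_1)\times F\to A$ that sends $E_{-1}\times F$ into $[0,n^{-3/4}]$ and $E_1\times F$ into $[1-n^{-3/4},1]$.

For $\omega\in\{0,1\}$, a rater from $G_\omega$ is generated as follows.

1. Draw $S$ from its marginal law in Step 1.
2. Draw $b$ uniformly from the fiber $\lambda^{-1}\bigl((-1)^\omega S\bmod p\bigr)$.
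3. Draw $a_0,\dots,a_{n-2}$ independently and uniformly from $F$, and set
$$f(z)=\omega z^n+bz^{n-1}+\sum_{k=0}^{n-2}a_kz^k.$$

To give a rating, this rater draws $Y_i\in\{\pm1\}$ with $\mathbb P(Y_i=1)=g(S)$, draws $t_i$ uniformly from $E_{Y_i}$, and reports
$$X_i=\iota\bigl(t_i,f(t_i)\bigr).$$
Given the rater, the ratings are i.i.d. and take at most $2q\le K$ values. So $G_\omega\in\mathcal G(K,L)$. The rater's mean satisfies
$$|\theta-g(S)|\le n^{-3/4}. \tag{9}$$

**Step 3: The data laws agree.** Observing $X$ is equivalent to observing $t=(t_1,\dots,t_n)$ and the values $f(t_i)$. The vector $t$ has the same law in both populations. It determines $Y$ and $T$, and it is independent of $W$. Condition on $t$.

Suppose $t$ has at most $n-1$ distinct entries. The $n-1$ uniform coefficients $a_k$ make the values of $f$ at those points independent and uniform, whatever $\omega$ and $b$ are.

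Suppose instead that the $t_i$ are distinct. The observed values are in bijection with their interpolating polynomial of degree at most $n-1$, which is
$$f^*(z)=f(z)-\omega\prod_{i=1}^n(z-t_i).$$
Its coefficient of $z^{n-1}$ is $b^*=b+\omega\sum_it_i$. Its other coefficients are uniform and independent of $(S,b)$. Given $S$, the coefficient $b^*$ is uniform on the fiber
$$\lambda(b^*)\equiv(-1)^\omega S+\omega T=\frac T2+(-1)^\omega W\pmod p. \tag{10}$$
The right side is an integer. By the symmetry of $W$, its conditional law does not depend on $\omega$. This proves (a).

**Step 4: The oracles.** Fix $t$ with distinct entries. Let $\|\cdot\|_\omega$ be the $L^2$ norm under $G_\omega$, conditional on $t$. By Step 3 the two norms agree on functions of $X$, and for these we omit the subscript.

Let $\hat W$ be the unique element of $(\mathbb Z+n/2)\cap[-p/2,p/2)$ with
$$T/2+\hat W\equiv\lambda(b^*)\pmod p.$$
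It is the same function of $X$ in both populations, because $b^*$ is read from the interpolating polynomial. By (10), $\hat W=(-1)^\omega W$ whenever $|W|<p/2$. By (7) and Markov's inequality,
$$\mathbb P(|W|\ge p/2\mid t)=O\bigl(e^{-n^{1/4}/4}\bigr). \tag{11}$$
Since $S=T/2+W$ and $0\le g\le1$, (9) and (11) give
$$\bigl\|\theta-g\bigl(T/2+(-1)^\omega\hat W\bigr)\bigr\|_\omega=O(n^{-3/4}). \tag{12}$$

If $t$ has a repeated entry, we use the estimate $g(T/2)$ instead. Its conditional mean squared error is $O(1/n)$, by (7), (9) and $|g'|\le1/n$. A repeat has probability at most $n^2/(2q)$. Together with (12), this gives a rule with risk $O(n^{-3/2}+n/K)$ under $G_\omega$, which proves (c).

**Step 5: The distance between the oracles.** Again fix $t$ with distinct entries, and write $m_\omega=m_{G_\omega}(X)$. Conditional expectation is an $L^2$ contraction, so (12) holds with $m_\omega$ in place of $\theta$. Using (11) under $G_0$ to replace $\hat W$ by $W$, we obtain
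$$\|m_0-m_1\|\ge\bigl\|g(T/2+W)-g(T/2-W)\bigr\|_0-O(n^{-3/4}).$$
Now
$$g'(s)=\frac{1-\tanh^2(2s/n)}n\ge\frac1n\Bigl(1-\frac{4s^2}{n^2}\Bigr).$$
For $s$ between $T/2-W$ and $T/2+W$ we have $4s^2\le2T^2+8W^2$. Hence
$$\bigl|g(T/2+W)-g(T/2-W)\bigr|\ge\frac{2|W|}n\Bigl(1-\frac{2T^2}{n^2}\Bigr)-\frac{16|W|^3}{n^3}.$$
Let $\mathcal E=\{|T|\le n^{7/8}\}$. By (7) and the triangle inequality, uniformly over $t\in\mathcal E$ with distinct entries,
$$\|m_0-m_1\|^2\ge\frac{1-O(n^{-1/4})}n. \tag{13}$$

**Step 6: The probability of no ties.** Put $n_\pm=(n\pm T)/2$. Given $Y$, the $t_i$ are distinct with probability
$$\pi(Y)=\prod_{i=0}^{n_+-1}\Bigl(1-\frac iq\Bigr)\prod_{i=0}^{n_--1}\Bigl(1-\frac iq\Bigr).$$
Every ratio $i/q$ is at most $1/2$, and $\log(1-v)\ge-v-v^2$ on $[0,1/2]$. Therefore
$$\log\pi(Y)\ge-\frac{n_+^2+n_-^2}{2q}-\frac{n^3}{q^2}=-\frac{n^2+T^2}{4q}-\frac{n^3}{q^2}.$$
By (8), $\mathbb P(\mathcal E)=1-O(n^{-1/2})$ and $\mathbb E[T^2\mid\mathcal E]=O(n^{3/2})$. Also $n^2/(4q)=n^2/(2K)+O(n^2/K^2)$. Jensen's inequality, conditional on $\mathcal E$, gives
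$$\mathbb E\bigl[\pi(Y)\mathbf 1_{\mathcal E}\bigr]\ge\exp\Bigl(-\frac{n^2}{2K}-O\bigl(\varepsilon(n,K)\bigr)\Bigr).$$
Combining this with (13),
$$\mathbb E(m_0-m_1)^2\ge\frac1n\exp\Bigl(-\frac{n^2}{2K}-O\bigl(\varepsilon(n,K)\bigr)\Bigr).$$

Finally, by (a), the ratings of all $J$ raters have the same law under $G_0$ and $G_1$. For any estimator, (1) then gives
$$\max_\omega\mathrm{Reg}(\hat\theta,G_\omega)\ge\frac12\,\mathbb E\bigl[(\hat\theta-m_0)^2+(\hat\theta-m_1)^2\bigr]\ge\frac14\,\mathbb E(m_0-m_1)^2.$$
This proves (b). ∎
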